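\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\SW}{\text{SW}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\allowdisplaybreaks

\title{\bf How Many Representatives Does a District Need?\\
\Large Tight Distortion Bounds for Ordinal Voting with Many Districts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents with unit-sum values rank $m$ alternatives and are split into $k$ districts of equal size. Each district, using its own randomness, nominates a list of $r$ representatives, and the winner is selected from these lists. For $r=1$, Filos-Ratsikas and Voudouris achieved distortion $O(\sqrt{m\log m})$, whereas centralized voting achieves $\Theta(\sqrt m)$. We show that, for every $r\ge1$ and every $k\ge m^2$, the best possible distortion is $\Theta(\sqrt m+\sqrt{m\log m}/r)$. Thus their mechanism is asymptotically optimal, and $\Theta(\sqrt{\log m})$ representatives per district are necessary and sufficient to match centralized voting. The lower bound already holds for $k\ge m^\varepsilon$, for any fixed $\varepsilon>0$, and allows each district to send an arbitrary message of $r\log m$ bits. We prove the same tight bound for centralized rules that see the rankings only through $m^r$ integer tallies. In particular, no rule based on polynomially many tallies improves on the randomized harmonic rule by more than a constant factor.
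\end{abstract}

\section{Introduction}
In a large election, the authority that announces the outcome rarely sees the ballots. They are processed locally, and only a short report, such as the name of a local winner or a sheet of totals, is passed on. The {\em distortion} framework of \citet{procaccia2006} measures what such a loss of information costs: it compares, in the worst case, the maximum utilitarian social welfare to the welfare of the chosen alternative.

When the rankings of all agents are available in one place, the answer is known. For $m$ alternatives and unit-sum values, \citet{boutilier2015} proved that every randomized rule has distortion $\Omega(\sqrt m)$, and \citet{ebadian2022} matched this bound using stable lotteries. \citeauthor{boutilier2015} also showed that a much simpler rule, which mixes the uniform lottery with a lottery proportional to harmonic scores, has distortion $O(\sqrt{m\log m})$. We call it the {\em harmonic rule}.

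\citet{distributed2020} introduced a {\em distributed} model, in which each of $k$ districts elects a representative alternative and the winner is selected among the representatives. \citet{revisiting2024} brought randomization to this model. They observed that the harmonic rule is an average of lotteries, one per agent, and so survives the division into districts unchanged. This placed the optimal distortion of randomized ordinal distributed mechanisms between $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$.

\subsection{Beyond point-voting schemes}
The mechanism of \citeauthor{revisiting2024} makes little use of its second stage, which returns the representative of a random district. When there are many districts, much more is possible. The frequencies of the nominations reveal statistics of the electorate to high precision, and the second stage can apply any function to them. A nomination need not even be an alternative that the district likes; it can be a code for some feature of its rankings. Can a mechanism of this kind reach the centralized bound? If not, how much longer must the reports of the districts be?

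\subsection{Our Contributions}
We let every district nominate an ordered list of $r$ representatives, so that $r=1$ is the original model. Throughout, mechanisms are ordinal, values are unit-sum, and different districts randomize independently. Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
Information & Distortion & Lower bound for & Upper bound for\\ \hline
One representative & $\Theta(\sqrt{m\log m})$ & $k\ge m^\varepsilon$ & all $k$ (known)\\
$r$ representatives & $\Theta(\sqrt m+\sqrt{m\log m}/r)$ & $k\ge m^\varepsilon$ & $k\ge m^2$\\
$m^r$ integer tallies & $\Theta(\sqrt m+\sqrt{m\log m}/r)$ & worst-case $n$ & all $n$\\ \hline
\end{tabular}
\caption{Optimal distortion of randomized ordinal mechanisms with $n$ agents. Districts have equal size and $\varepsilon>0$ is any constant. The upper bound in the first row is due to \citet{revisiting2024}. To our knowledge, the best earlier bounds in all three rows were $\Omega(\sqrt m)$ and $O(\sqrt{m\log m})$.}
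\label{tab:results}
\end{table}

\smallskip\noindent
{\bf A mechanism with several representatives.}
In Section~\ref{sec:upper} we give a mechanism with distortion $O(\sqrt m+\sqrt{m\log m}/r)$, provided that no district contains more than a $1/m^2$ fraction of the agents. The harmonic rule spends probability on every alternative with a high score. This is wasteful when the supporters of an alternative rank many other high-scoring alternatives above it. Our mechanism discounts such support by a polynomial of degree less than $r$, which can be estimated from the lists. A Chebyshev polynomial reduces the total score from $\Theta(\log m)$ to $O(1+(\log m)/r^2)$.

\smallskip\noindent
{\bf A matching lower bound.}
In Section~\ref{sec:lower} we show that, for fixed $\varepsilon>0$ and every $k\ge m^\varepsilon$, any mechanism has distortion $\Omega(\sqrt m+\sqrt{m\log m}/r)$ on instances with $k$ equal districts. The lists may be arbitrary codes, different districts may use different rules, and the winner need not be a representative. The bound does not weaken as $k$ grows, because we construct electorates with different optimal alternatives whose reports have {\em exactly} the same distribution. For $r=1$, it follows that the mechanism of \citeauthor{revisiting2024}, which is strategyproof, is asymptotically optimal even among ordinal mechanisms that are not.

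\smallskip\noindent
{\bf Summable rules.}
In Section~\ref{sec:summable} we consider rules for which districts report integer totals that are then added up. With $m^r$ totals and an unrestricted number of agents, the optimal distortion is again $\Theta(\sqrt m+\sqrt{m\log m}/r)$. So even all positional counts and all pairwise margins together do not beat the harmonic rule asymptotically, and the number of totals needed for distortion $O(\sqrt m)$ is $2^{\Theta(\log^{3/2}m)}$.

\subsection{Further Related Work}
The closest lower bound is that of \citet{bhaskar2018}, who proved that strategyproof centralized ordinal rules have distortion $\Omega(\sqrt{m\log m})$. Our bound makes no assumption about incentives. Distributed voting has also been studied with metric preferences, for deterministic \citep{anshelevich2022} and randomized \citep{abam2025} mechanisms. \citet{mandal2019,mandal2020} determined, up to logarithmic factors, the tradeoff between distortion and the number of bits sent by agents who can consult their cardinal values. The space needed to summarize a subelectorate for a given rule was studied by \citet{chevaleyre2009}. Rules that use only $r$-wise comparisons, which form one particular family of at most $m^r$ tallies, were studied by \citet{halpern2024} and, for metric distortion, by \citet{charikar2025}.

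Several of our tools come from elsewhere. Charging the value of an agent to alternatives that she ranks higher is central to the analysis of \citet{ebadian2022}. The quadratic saving from Chebyshev polynomials is the one behind approximate inclusion-exclusion \citep{linial1990} and the approximate degree of OR \citep{nisan1994}; \citet{wu2019} use such polynomials to build statistical estimators. Our lower bound uses an extrapolation formula supported on squares, in the spirit of the dual polynomial of \citet{spalek2008}. Its passage from polynomials to arbitrary messages is akin to the pattern matrix method of \citet{sherstov2011}.

\section{Preliminaries}\label{sec:prelims}
An instance consists of a set $N$ of $n$ agents, a set $A$ of $m$ alternatives, and a set $D$ of $k$ districts that partition the agents. District $d$ contains the set $N_d$ of $n_d$ agents, and the districts are {\em symmetric} if all $n_d$ are equal. Agent $i$ has values $v_i(a)\ge0$ with $\sum_{a\in A}v_i(a)=1$, and a ranking $\sigma_i$, where $\sigma_i(a)\in[m]$ is the position of $a$. The ranking is consistent with the values: $\sigma_i(a)<\sigma_i(b)$ implies $v_i(a)\ge v_i(b)$. Ties in our constructions can be removed by an arbitrarily small perturbation of the values. Logarithms are in base $2$.

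\subsection{Mechanisms}
An {\em $r$-representative mechanism} has two steps.
\begin{itemize}
\item Step 1: Each district applies a randomized {\em in-district rule} to the rankings of its agents and obtains a list in $A^r$. The random choices of different districts are independent.
\item Step 2: A randomized {\em over-districts rule} receives the lists and the district sizes, and selects an alternative $w$ that appears in some list.
\end{itemize}
We prove the lower bound for the larger class of {\em $r$-message mechanisms}. Here each district may have its own in-district rule, the output of that rule is an element of an arbitrary set of $m^r$ messages, and $w$ may be any alternative. All rules may depend on $n$, $m$ and $k$.

\subsection{Social Welfare and Distortion}
The social welfare of $a$ is $\SW(a)=\sum_{i\in N}v_i(a)$. We work with $W(a)=\SW(a)/n$, so that $\sum_aW(a)=1$. The distortion of a mechanism on a class of instances is the supremum over the class of $\max_aW(a)/\E[W(w)]$.

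\subsection{Some useful facts}\label{sec:facts}

\noindent{\bf Random instances:}
Suppose that an instance and an alternative $o$ are drawn at random. Then the distortion is at least $\E[W(o)]/\E[W(w)]$, where the expectations include the draw.

\smallskip\noindent{\bf Known bounds:}
There is a strategyproof $1$-representative mechanism with distortion $O(\sqrt{m\log m})$, for any number and sizes of districts \citep{revisiting2024}. Also, for every $k$, every ordinal mechanism has distortion $\Omega(\sqrt m)$ on symmetric districts, by the following argument of \citet{boutilier2015}. Take $k$ copies of a district with $\lambda=\lceil\sqrt m\rceil$ agents whose favorite alternatives are distinct. One of these favorites, $o$, wins with probability at most $1/\lambda$. Give value $1$ for $o$ to the agents who rank it first, and uniform values to all others. Then $W(o)\ge1/\lambda$ and $\E[W(w)]\le1/\lambda^2+1/m$.

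\smallskip\noindent{\bf John's theorem} \citep{john1948}{\bf :}
Every convex body $K\subseteq\mathbb R^\kappa$ contains an ellipsoid $B$, with some center $c$, such that $K\subseteq c+\kappa(B-c)$.

\smallskip\noindent{\bf The Hoeffding decomposition} \citep{hoeffding1948}{\bf :}
Let $F$ map a finite product probability space to a Euclidean space. Then $F=\sum_SF_S$, where $S$ ranges over the sets of coordinates, $F_S$ depends only on the coordinates in $S$, and averaging $F_S$ over any one coordinate in $S$ gives zero. Moreover, $\sum_S\E\|F_S\|^2=\E\|F\|^2$.

\smallskip\noindent{\bf Tail bounds:}
A sum of independent variables with absolute values at most $R_1,\dots,R_k$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-\eta^2/(2\sum_dR_d^2))$ (Hoeffding's inequality). A sum $X$ of independent indicators with $\E[X]\le M$ satisfies $\Pr[X\ge2M]\le e^{-M/3}$, and $\Pr[X\ge y]\le2^{-y}$ for $y\ge6M$ (Chernoff bounds).

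\section{A mechanism with several representatives}\label{sec:upper}
In this section the districts may be asymmetric, but we assume that $n_d\le n/m^2$ for every $d$. For symmetric districts this means $k\ge m^2$. The known $O(\sqrt{m\log m})$ bound covers both $r=1$ and bounded $m$, so we take $r\ge2$ and $m$ sufficiently large. We begin with the polynomial used for discounting, which is a rescaled Jackson kernel.

\begin{lemma}\label{lem:poly}
For every integer $u\ge1$ there is a polynomial $P_u$ of degree at most $2u-2$ such that
\begin{enumerate}
\item[(a)] $P_u(\alpha)\ge1$ for $\alpha\in[0,1/u^2]$;
\item[(b)] $0\le P_u(\alpha)\le7\min\{1,(u^2\alpha)^{-2}\}$ for $\alpha\in[0,1]$;
\item[(c)] the absolute values of its coefficients sum to at most $7^{2u+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T_u$ be the Chebyshev polynomial, defined by $T_u(\cos\phi)=\cos u\phi$, and set
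\[
P_u(\alpha)=7\left(\frac{1-T_u(1-2\alpha)}{2u^2\alpha}\right)^2.
\]
Since $T_u(1)=1$, this is a polynomial of degree $2u-2$. For $\alpha=\sin^2\phi$ with $\phi\in(0,\pi/2]$, it equals $7(\sin u\phi/(u\sin\phi))^4$. Part (b) follows from $|\sin u\phi|\le\min\{u\sin\phi,1\}$. If $\alpha\le1/u^2$, then $2\phi/\pi\le\sin\phi\le1/u$, so $u\phi\le\pi/2$ and $\sin u\phi\ge2u\phi/\pi\ge(2/\pi)u\sin\phi$. As $7(2/\pi)^4>1$, part (a) follows. The case $\alpha=0$ holds by continuity. Finally, the recurrence $T_{u+1}(y)=2yT_u(y)-T_{u-1}(y)$ shows by induction that the absolute values of the coefficients of $T_u(1-2\alpha)$ sum to at most $7^u$, which gives (c).
\end{proof}

Let $\mathcal T=\{1,2,4,\dots\}$ consist of the powers of two up to the first one that is at least $\sqrt m$. We call its elements {\em scales} and write $\Lambda=|\mathcal T|=\Theta(\log m)$. For $t\in\mathcal T$, set
\[
u=\min\{\lfloor r/2\rfloor,\lceil\sqrt{\log m}\rceil\},\quad
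u_t=\min\{u,\lfloor t^{1/4}\rfloor\},\quad
\theta_t=\frac{t^{-1/4}}{\sqrt m},\quad
\tau=\sqrt{\frac{1+\Lambda/u^2}{m}}.
\]
Write $P_{u_t}(\alpha)=\sum_{j=0}^{2u-2}c_{t,j}\alpha^j$. For $S\subseteq A$, let $S[i,a]$ be the set of members of $S$ that agent $i$ ranks strictly above $a$. The {\em score} of $a$ at scale $t$, and its {\em discounted score} with respect to $S$, are
\[
y_t(a)=\frac{|\{i:\sigma_i(a)\le t\}|}{nt},\qquad
z_t(a,S)=\frac{\one[a\in S]}{nt}\sum_{i:\,\sigma_i(a)\le t}P_{u_t}\!\left(\frac{|S[i,a]|}{t}\right).
\]
Note that $\sum_ay_t(a)=1$. Fix a partition of $A$ into nonempty classes $(C_t)_{t\in\mathcal T}$. The mechanism {\sc Discount-of-Sample} works as follows.
\begin{itemize}
\item Each district $d$ draws a uniform scale $t_d$ and a uniform agent $i\in N_d$. It then draws positions $s_0,\dots,s_{2u-2}$ independently and uniformly from $[t_d]$. Let $a_d$ be the alternative that $i$ ranks in position $s_0$, and let $b_{d,j}$ be the one in position $\min\{s_0,s_j\}$. The list of the district consists of a uniform member of $C_{t_d}$, which reveals $t_d$, followed by $a_d,b_{d,1},\dots,b_{d,2u-2}$. These $2u\le r$ entries are padded with copies of $a_d$.
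\item The over-districts rule forms the estimates
\begin{align*}
\hat y_t(a)&=\Lambda\sum_{d:\,t_d=t,\,a_d=a}\frac{n_d}{n},\\
\hat z_t(a,S)&=\one[a\in S]\cdot\Lambda\sum_{d:\,t_d=t,\,a_d=a}\frac{n_d}{n}\sum_{j=0}^{2u-2}c_{t,j}\,\one\big[b_{d,1},\dots,b_{d,j}\in S\setminus\{a\}\big],
\end{align*}
where the last indicator is $1$ for $j=0$. It computes the sets $S_t=\{a:\hat y_t(a)\ge2\theta_t\}$ and $Z=\{a:\sum_t\hat z_t(a,S_t)\ge2\tau\}$. Among the alternatives that appear in some list, it selects $a$ with probability proportional to
\[
\omega(a)=\tau+\one[a\in Z]+\sum_{t\in\mathcal T}\frac{\one[a\in S_t]}{\sqrt t}.
\]
\end{itemize}

We first show that the estimates are accurate. Since $S_t$ depends on the lists, we need accuracy for all small sets at once.

\begin{lemma}\label{lem:estimates}
With probability at least $1/2$, all of the following hold:
\begin{enumerate}
\item[(a)] every alternative appears in some list;
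\item[(b)] $|\hat y_t(a)-y_t(a)|\le\theta_t$ for all $t$ and $a$;
\item[(c)] $|\hat z_t(a,S)-z_t(a,S)|\le\tau/\Lambda$ for all $t$, $a$, and $S$ with $|S|\le1/\theta_t$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are at least $m^2$ districts, and each lists any given alternative first with probability at least $1/(\Lambda m)$. So (a) fails with probability at most $me^{-m/\Lambda}=o(1)$.

Fix $t$, $a$ and $S$. Given that district $d$ draws scale $t$ and an agent $i$ with $\sigma_i(a)\le t$, we have $a_d=a$ with probability $1/t$. Given this as well, the events $b_{d,j}\in S\setminus\{a\}$ are independent, and each has probability $|S[i,a]|/t$. Hence $\E[\hat y_t(a)]=y_t(a)$ and $\E[\hat z_t(a,S)]=z_t(a,S)$.

By Lemma~\ref{lem:poly}(c), the contribution of district $d$ to either estimate has absolute value at most $Rn_d/n$, where $R=\Lambda7^{2u+1}=m^{o(1)}$. Since $\sum_d(n_d/n)^2\le m^{-2}$, an error larger than $\eta$ has probability at most $2\exp(-\eta^2m^2/(2R^2))$. For (b) we have $\eta=\theta_t\ge m^{-5/8}/2$, so each of the $\Lambda m$ conditions fails with probability at most $\exp(-m^{3/4-o(1)})$. For (c) we have $\eta\ge1/(\Lambda\sqrt m)$, so each condition fails with probability at most $\exp(-m^{1-o(1)})$, and there are at most $\exp(m^{5/8+o(1)})$ conditions. A union bound completes the proof.
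\end{proof}

\begin{theorem}\label{thm:upper}
For every $r\ge1$, there is an $r$-representative mechanism with distortion $O(\sqrt m+\sqrt{m\log m}/r)$ on instances in which every district has at most $n/m^2$ agents.
\end{theorem}

\begin{proof}
As noted above, we may take $r\ge2$ and $m$ large, and we use {\sc Discount-of-Sample}. Suppose that the event of Lemma~\ref{lem:estimates} occurs. By part (b), every $a\in S_t$ has $y_t(a)\ge\theta_t$, so $|S_t|\le1/\theta_t$, and every $a\notin S_t$ has $y_t(a)\le3\theta_t$. Let $z(a)=\sum_tz_t(a,S_t)\ge0$. By part (c), $z(a)\ge\tau$ for $a\in Z$, and $z(a)\le3\tau$ for $a\notin Z$.

We first bound the total weight. Fix an agent $i$. As $a$ ranges over the members of $S_t$ in her top $t$ positions, the numbers $|S_t[i,a]|$ are distinct elements of $\{0,\dots,t-1\}$. The upper bound in Lemma~\ref{lem:poly}(b) is nonincreasing in $\alpha$, so
\[
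\sum_az_t(a,S_t)\le\frac1t\sum_{j=0}^{t-1}P_{u_t}(j/t)
\le\frac7t+7\int_0^1\min\{1,(u_t^2\alpha)^{-2}\}\,d\alpha
\le\frac{21}{u_t^2}\le\frac{21}{u^2}+\frac{84}{\sqrt t}.
\]
Summing over the scales gives $\sum_az(a)=O(1+\Lambda/u^2)=O(m\tau^2)$, and thus $|Z|=O(m\tau)$. Since $\sum_tt^{-1/4}<7$ and $\tau\ge1/\sqrt m$,
\begin{equation}\label{eq:weight}
\sum_a\omega(a)\le m\tau+|Z|+\sqrt m\sum_tt^{-1/4}=O(m\tau).
\end{equation}

Next, we show that an optimal alternative $o$ satisfies
\begin{equation}\label{eq:cover}
W(o)\le49\sum_a\omega(a)W(a).
\end{equation}
This is clear if $o\in Z$, so suppose that $o\notin Z$. We use the fact that $v_i(o)\le1/\sigma_i(o)$. The agents with $\sigma_i(o)>\max\mathcal T$ contribute at most $1/\sqrt m\le\tau$ to $W(o)$. Every other agent satisfies $t/2<\sigma_i(o)\le t$ for exactly one scale $t$, and then $v_i(o)\le2/t$. Consider the agents of scale $t$.
\begin{itemize}
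\item If $o\notin S_t$, they contribute at most $2y_t(o)\le6\theta_t$.
\item If $o\in S_t$, those with $|S_t[i,o]|\le\sqrt t$ satisfy $|S_t[i,o]|/t\le1/u_t^2$. By Lemma~\ref{lem:poly}(a) and the nonnegativity of $P_{u_t}$, they contribute at most $2z_t(o,S_t)$. Each of the others ranks more than $\sqrt t$ members of $S_t$ above $o$, so $v_i(o)\le t^{-1/2}\sum_{b\in S_t}v_i(b)$. Together, the latter agents contribute at most $t^{-1/2}\sum_{b\in S_t}W(b)$.
\end{itemize}
Using $\sum_t\theta_t\le7\tau$ and $z(o)\le3\tau$, we obtain
\[
W(o)\le\tau+42\tau+6\tau+\sum_t\frac1{\sqrt t}\sum_{b\in S_t}W(b),
\]
which implies \eqref{eq:cover} because $\sum_aW(a)=1$.

Every alternative appears in some list, so the winner is drawn from all of $A$ in proportion to $\omega$. By \eqref{eq:weight} and \eqref{eq:cover}, its expected welfare is $\Omega(W(o)/(m\tau))$. The event of Lemma~\ref{lem:estimates} has probability at least $1/2$, so the distortion is $O(m\tau)=O(\sqrt m+\sqrt{m\log m}/r)$.
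\end{proof}

\section{A matching lower bound}\label{sec:lower}
We now show that no other use of the same amount of communication does asymptotically better.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon>0$. For every $r\ge1$ and $k\ge m^\varepsilon$, the distortion of any $r$-message mechanism is $\Omega(\sqrt m+\sqrt{m\log m}/r)$, even on instances with $k$ symmetric districts of at most $m$ agents each. The hidden constant depends only on $\varepsilon$.
\end{theorem}

The plan is to choose a random collection of {\em suspects}, alternatives that are ranked highly more often than the others. The optimal alternative is one of the suspects. It draws its welfare from a few special districts, in which the alternatives ranked above it are spread thinly. The main step is to show that the remaining districts can be arranged so that the messages carry no information about which suspect it is.

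We may assume that $\varepsilon\le1/2$ and that $m$ is sufficiently large in terms of $\varepsilon$. By the $\Omega(\sqrt m)$ bound in Section~\ref{sec:facts}, we may also assume that $r\le\sqrt{\log m}$. Set
\[
J=\Big\lfloor\frac\varepsilon4\log m\Big\rfloor,\qquad h=2^J,\qquad
\rho=\Big\lceil\frac{15r}{\varepsilon}\Big\rceil,\qquad
q=\frac1{8\rho^2h},\qquad
\Gamma=\frac{\sqrt{mJ}}{\rho}.
\]
It suffices to prove a lower bound of $\Omega(\Gamma)$. Let $L$ be the power of two with $\Gamma/2<JLh\le\Gamma$. Since $\Gamma=m^{1/2\pm o(1)}$ and $J/\rho^2=\Gamma^2/m$, we have
\begin{equation}\label{eq:params}
m^{\varepsilon/5}\le h\le m^{\varepsilon/4},\qquad h\le L\le\sqrt m,\qquad
\frac{\Gamma}{8m}\le\frac qL\le\frac{\Gamma}{4m}.
\end{equation}

\subsection{The instances}

\noindent{\bf Slots.}
Every district has $L^2\le m$ agents, indexed by the pairs $(y,z)$ of elements of the field $\mathbb F_L$. Assign distinct field elements $\xi_s$ to the positions $s\in[h-1]$. For each position $s$, with $2^j\le s<2^{j+1}$, partition $\mathbb F_L$ into cells of size $2^j$. A {\em slot} is a position together with one of its cells. Each $j\in\{0,\dots,J-1\}$ accounts for $2^j\cdot L/2^j=L$ slots, so there are $JL$ slots in total. At position $s$, agent $(y,z)$ {\em uses} the slot whose cell contains $y+z\xi_s$. For $s\ne s'$, the map $(y,z)\mapsto(y+z\xi_s,y+z\xi_{s'})$ is a bijection. Hence:
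\begin{itemize}
\item a slot of position $s$ is used by a fraction of the agents between $s/(2L)$ and $s/L$;
\item two distinct slots, of positions $s$ and $s'$, are both used by a fraction at most $ss'/L^2$ (and by nobody if $s=s'$).
\end{itemize}

\noindent{\bf Types.}
Give each slot $\ell$ a pool $A_\ell$ of $g=\lfloor m/(JL)\rfloor\ge m/(2JL)$ alternatives, so that the pools are disjoint. A {\em type} is an element $x$ of $\mathcal X=\prod_\ell A_\ell$. In a district of type $x$, an agent who uses slot $\ell$ at position $s$ ranks $x_\ell$ in position $s$. She fills positions $h,\dots,m$ with the remaining alternatives in a fixed order.

\smallskip\noindent{\bf Suspects.}
For every slot $\ell$, draw suspects $H_{\ell,1},\dots,H_{\ell,h}$ uniformly from $A_\ell$, all independently, and denote the whole array by $H$. Independently, draw a {\em target} $(\ell^*,j^*)$ uniformly from the $JLh$ entries of the array. Let $o=H_{\ell^*,j^*}$, and let $s^*$ be the position of $\ell^*$.

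\smallskip\noindent{\bf Values.}
Some districts with $x_{\ell^*}=o$ will be declared {\em special}. In a special district, the agents who use $\ell^*$ have value $1/s^*$ for each of their top $s^*$ alternatives and $0$ for the rest. All other agents, in all districts, have value $1/m$ for every alternative. Let $X$ be the number of special districts. For $b\ne o$, let $Y_b$ be the number of special districts whose type has $b$ as a coordinate.

\smallskip
The next lemma lists what we need from the choice of the types and of the special districts.

\begin{lemma}\label{lem:welfare}
Consider a random instance of this form with $k\ge m^\varepsilon$ districts, and a random winner $w$, such that
\begin{enumerate}
\item[(i)] given $H$, the winner is independent of the target;
\item[(ii)] $\E[X]\ge kq/2$;
\item[(iii)] with probability at least $1-2/m$, we have $X\le2kq$ and $Y_b\le6kq/g+2\log m$ for all $b\ne o$.
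\end{enumerate}
Then $\E[W(o)]\ge(\Gamma/256)\cdot\E[W(w)]$.
\end{lemma}

\begin{proof}
The two properties of the slots give
\[
\frac{X}{2kL}\le W(o)\le\frac1m+\frac{X}{kL}
\qquad\text{and}\qquad
W(b)\le\frac1m+\frac{hY_b}{kL^2}\quad\text{for }b\ne o.
\]
By (ii) and \eqref{eq:params}, $\E[W(o)]\ge q/(4L)\ge\Gamma/(32m)$.

Let $M$ be the largest number of times that an alternative occurs in $H$. Then $M$ is at most $2$ plus the number of triples of equal entries. Since $g\ge mh/(2\Gamma)$, the expected number of such triples is at most $JLh^3/(6g^2)\le\Gamma^3/m^2\le1$. By (i), $\Pr[w=o]\le\E[M]/(JLh)\le6/\Gamma$. Using $W(w)\le1$ when the event in (iii) fails, we get
\[
\E[W(w)]\le\frac3m+\frac{2q}{L}\cdot\frac6\Gamma+\frac{6hq}{gL^2}+\frac{2h\log m}{kL^2}.
\]
The second term is at most $3/m$ by \eqref{eq:params}. The third is at most $1/(gL^2)\le2J/(Lm)\le1/m$. Since $L^2\ge m/(4\rho^2Jh^2)$, the fourth is at most $8\rho^2Jh^3\log m/(km)$. This is at most $1/m$, because $h^3\le m^{3\varepsilon/4}$, $k\ge m^\varepsilon$ and $\rho^2J\log m=m^{o(1)}$. Hence $\E[W(w)]\le8/m$.
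\end{proof}

\subsection{Hiding the target}
For $\alpha\in[0,1]$, let $\pi_\alpha$ be the following distribution over types, which depends on $H$. Independently for each slot $\ell$, with probability $\alpha$ the coordinate $x_\ell$ is $H_{\ell,j}$ for a uniform $j\in[h]$, and otherwise it is uniform in $A_\ell$. Let $\pi^*_\alpha$ be defined in the same way, except that $x_{\ell^*}$ is fixed to $o$. Then, pointwise,
\begin{equation}\label{eq:dominate}
\pi_\alpha\ge\frac\alpha h\,\pi^*_\alpha.
\end{equation}
Special districts will be drawn from $\pi_0^*$, under which all coordinates other than $\ell^*$ are uniform. Inequality \eqref{eq:dominate} says nothing about $\alpha=0$, so we extrapolate to it from positive values of $\alpha$.

\begin{lemma}\label{lem:extrapolate}
Let $\alpha_t=t^2/\rho^2$ for $t\in[\rho]$. There are $\beta_1,\dots,\beta_\rho\in[-2,2]$ such that $\sum_t\beta_t=1$ and $\sum_t\beta_t\alpha_t^j=0$ for $1\le j<\rho$.
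\end{lemma}

\begin{proof}
The finite difference of order $2\rho$ annihilates polynomials of degree less than $2\rho$. Thus $\sum_{t=-\rho}^{\rho}(-1)^t\binom{2\rho}{\rho+t}t^{2j}=0$ for $0\le j<\rho$, with $0^0=1$. Pairing $t$ with $-t$ shows that $\beta_t=2(-1)^{t+1}\binom{2\rho}{\rho+t}/\binom{2\rho}{\rho}$ has the required properties.
\end{proof}

For a vector-valued function $F$ and a measure $\mu$ on $\mathcal X$, write $F(\mu)=\sum_x\mu(x)F(x)$. In our main application, $F(x)$ is the probability vector of the message sent by a district of type $x$.

\begin{lemma}\label{lem:hide}
Let $F:\mathcal X\to\mathbb R^\kappa$ be any function fixed before $H$ and the target are drawn, where $\kappa\le m^r$. There is a distribution $\mu$ with rational probabilities, depending on $F$ and $H$ but not on the target, with the following property. With probability at least $1/2$ over $H$ and the target, some distribution $\nu$ on $\mathcal X$ satisfies
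\begin{equation}\label{eq:hide}
F(\mu)=qF(\pi_0^*)+(1-q)F(\nu).
\end{equation}
\end{lemma}

\begin{proof}
The claim is trivial if $F$ is constant, so suppose that it is not.

\smallskip\noindent{\em Choosing a norm.}
Apply John's theorem to the convex hull $K$ of $F(\mathcal X)$, inside its affine hull, to obtain an ellipsoid $B$ with center $c$. Choose a distribution $\mu_0$ with rational probabilities such that $F(\mu_0)\in c+\frac12(B-c)$. Equation \eqref{eq:hide} is invariant under translations of $F$, so we may assume that $F(\mu_0)=0$. Equip the linear span of $K$ with the Euclidean norm whose unit ball is $\frac12(B-c)$. Then every vector of norm at most $1$ lies in $K$, and $\|F(x)\|\le2\kappa+1\le3\kappa$ for all $x$. These choices depend only on $F$.

\smallskip\noindent{\em The extrapolation error is small.}
Let
\[
e=F(\pi_0^*)-\sum_{t=1}^\rho\beta_tF(\pi^*_{\alpha_t}).
\]
Condition on the target and on the suspects of slot $\ell^*$. Fix $x_{\ell^*}=o$, and let $\sum_SF_S$ be the Hoeffding decomposition of $F$ as a function of the other coordinates, under the uniform distribution. Define
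\[
V_S=h^{-|S|}\sum_{(j_\ell)\in[h]^S}F_S\big((H_{\ell,j_\ell})_{\ell\in S}\big).
\]
The function $F_S$ averages to zero as soon as one of its coordinates is drawn uniformly from its pool. Therefore $F(\pi^*_\alpha)=\sum_S\alpha^{|S|}V_S$, and Lemma~\ref{lem:extrapolate} gives
\[
e=-\sum_{|S|\ge\rho}\Big(\sum_t\beta_t\alpha_t^{|S|}\Big)V_S.
\]
Consider two of the terms $F_S((H_{\ell,j_\ell})_{\ell\in S})$ that differ in $S$ or in $(j_\ell)$. Some entry of $H$ is an argument of exactly one of them. Averaging over that entry shows that their inner product has mean zero. Hence the $V_S$ are orthogonal in expectation, and $\E\|V_S\|^2=h^{-|S|}\,\E\|F_S\|^2$. Since $|\sum_t\beta_t\alpha_t^{|S|}|\le2\rho$ and $h^\rho\ge m^{3r}$,
\[
\E\|e\|^2\le4\rho^2h^{-\rho}\sum_S\E\|F_S\|^2\le\frac{36\rho^2\kappa^2}{h^\rho}\le\frac{36\rho^2}{m}\le\frac12.
\]
By Markov's inequality, $\|e\|\le1$ with probability at least $1/2$.

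\smallskip\noindent{\em Cancelling the error.}
Let $\gamma_t=1/(4t^2)$ for $t\in[\rho]$, let $\gamma_0=1-\sum_{t=1}^\rho\gamma_t\ge1/2$, and define
\[
\mu=\gamma_0\mu_0+\sum_{t=1}^\rho\gamma_t\pi_{\alpha_t}.
\]
This distribution is rational and does not depend on the target. Suppose that $\|e\|\le1$. As $q\le\gamma_0$, the vector $-qe/\gamma_0$ lies in $K$, so it equals $F(\mu_1)$ for some distribution $\mu_1$. Consider
\[
\tilde\nu=\gamma_0\mu_1+\sum_{t=1}^\rho\big(\gamma_t\pi_{\alpha_t}-q\beta_t\pi^*_{\alpha_t}\big).
\]
Since $\gamma_t\alpha_t/h=2q\ge q\beta_t$, inequality \eqref{eq:dominate} shows that $\tilde\nu$ is nonnegative. Its total mass is $1-q\sum_t\beta_t=1-q$. Finally,
\[
F(\tilde\nu)=-qe+F(\mu)-q\sum_t\beta_tF(\pi^*_{\alpha_t})=F(\mu)-qF(\pi^*_0).
\]
So $\nu=\tilde\nu/(1-q)$ satisfies \eqref{eq:hide}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each district $d$, let $F_d(x)\in\mathbb R^{m^r}$ be the distribution of the message of $d$ when its type is $x$. Apply Lemma~\ref{lem:hide} to $F_d$ to obtain $\mu_d$. Given $H$ and the target, call $d$ {\em good} if \eqref{eq:hide} has a solution $\nu_d$, and generate the districts independently as follows.
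\begin{itemize}
\item If $d$ is good, then with probability $q$ it is special and its type is drawn from $\pi_0^*$. With probability $1-q$ it is not special and its type is drawn from $\nu_d$.
\item If $d$ is not good, it is not special and its type is drawn from $\mu_d$.
\end{itemize}
In both cases the message of $d$ has distribution $F_d(\mu_d)$. Given $H$ and the target, the messages are independent, so their joint distribution depends only on $H$. This proves condition (i) of Lemma~\ref{lem:welfare}. Each district is good with probability at least $1/2$, which proves (ii).

Given $H$ and the target, $X$ and each $Y_b$ are sums of independent indicators, with means at most $kq$ and $kq/g$, respectively. Since $kq\ge m^{\varepsilon/2}$, the Chernoff bounds give $\Pr[X>2kq]\le1/m$ and $\Pr[Y_b>6kq/g+2\log m]\le1/m^2$. A union bound proves (iii). Therefore the distortion is at least $\Gamma/256=\Omega(\sqrt{m\log m}/r)$.
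\end{proof}

Combining Theorem~\ref{thm:lower} with Theorem~\ref{thm:upper}, and with the known bound for $r=1$, we obtain the following.

\begin{corollary}
For $k\ge m^2$ symmetric districts and every $r\ge1$, the optimal distortion of $r$-representative mechanisms is $\Theta(\sqrt m+\sqrt{m\log m}/r)$. In particular, it is $O(\sqrt m)$ if and only if $r=\Omega(\sqrt{\log m})$.
\end{corollary}

\begin{corollary}
For fixed $\varepsilon>0$ and $k\ge m^\varepsilon$ symmetric districts, the optimal distortion of $1$-representative mechanisms is $\Theta(\sqrt{m\log m})$, with or without strategyproofness.
\end{corollary}

Some lower bound on $k$ is needed here, since \citet{revisiting2024} also give a $1$-representative mechanism with distortion $O(k\sqrt m)$.

\section{Summable rules}\label{sec:summable}
Districts often report totals instead of representatives. We call a randomized centralized rule {\em $\kappa$-summable} if there is a map $\varphi$ from rankings to $\mathbb Z^\kappa$, not depending on $n$, such that the lottery chosen by the rule depends only on $n$ and $\sum_{i\in N}\varphi(\sigma_i)$. The entries of $\varphi$ may be arbitrarily large, and the outcome of such a rule does not depend on how the districts are drawn. Point-voting schemes with rational probabilities are $m$-summable. Any rule based on the positional counts and the pairwise margins is $2m^2$-summable, and any rule based on $r$-wise comparisons is $m^r$-summable. In this section, the distortion is the worst case over all $n$.

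\begin{theorem}\label{thm:summable}
For every integer $r\ge1$, the optimal distortion of $m^r$-summable rules is $\Theta(\sqrt m+\sqrt{m\log m}/r)$.
\end{theorem}

\begin{proof}
For the upper bound, the harmonic rule suffices if $r=1$ or $m$ is bounded. Otherwise, let $\varphi(\sigma)$ be the probability vector of the list that {\sc Discount-of-Sample} produces from an agent with ranking $\sigma$, multiplied by a common denominator. The in-district rule samples a single uniform agent, so the tallies determine the distribution of the list of a district that consists of the whole electorate. Our rule draws $m^2$ independent lists from this distribution and applies the over-districts rule with equal district sizes. This simulates the mechanism on $m^2$ copies of the electorate, an instance with the same function $W$, so Theorem~\ref{thm:upper} applies.

For the lower bound, we may again assume that $m$ is large and $r\le\sqrt{\log m}$. We use the construction of Section~\ref{sec:lower} with $\varepsilon=1/2$. Let $F(x)$ be the sum of $\varphi$ over the agents of a district of type $x$, and apply Lemma~\ref{lem:hide}. The conditions on $\nu$ form a system of linear equations and inequalities with rational coefficients, so whenever $\nu$ exists we can choose it to be rational. There are finitely many choices of $H$ and the target. Hence there is one $k\ge m$ for which all the numbers $k\mu(x)$, $kq\pi^*_0(x)$ and $k(1-q)\nu(x)$ are integers.

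Draw $H$ and the target. If $\nu$ exists, take exactly $kq\pi_0^*(x)$ special and $k(1-q)\nu(x)$ non-special districts of each type $x$. Otherwise, take $k\mu(x)$ non-special districts of each type $x$. In both cases $n=kL^2$ and the vector of tallies is $kF(\mu)$, which depends only on $H$. So condition (i) of Lemma~\ref{lem:welfare} holds. We have $X=kq$ with probability at least $1/2$, and always $X\le kq$ and $Y_b\le kq/g$. So (ii) and (iii) hold as well, and the distortion is at least $\Gamma/256$.
\end{proof}

\begin{corollary}
Every summable rule with polynomially many tallies has distortion $\Omega(\sqrt{m\log m})$. For distortion $O(\sqrt m)$, it is necessary and sufficient to use $2^{\Theta(\log^{3/2}m)}$ tallies.
\end{corollary}

\section{Open Problems}
Theorem~\ref{thm:lower} applies from $m^\varepsilon$ districts on, whereas Theorem~\ref{thm:upper} needs $m^2$ of them to estimate the discounted scores. How much do additional representatives help between these two thresholds? Our lower bound also uses the independence of the local elections, since the distribution $\nu_d$ is tailored to the rule of district $d$. It therefore does not cover districts that share a random seed, and it would be interesting to know the tradeoff in $r$ in that model. Finally, Lemma~\ref{lem:hide} makes no reference to the values of the agents, so it may also be useful for summable rules under other normalizations and objectives.

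\end{document}
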